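\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\calb{\mathcal{B}}
\def\calc{\mathcal{C}}
\def\calm{\mathcal{M}}
\def\calo{\mathcal{O}}
\def\calr{\mathcal{R}}

\begin{document}

\title{Global Assignment of Periodic Orbits for a Class of Feedback Linearizable Systems via Immersion and Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In orbital stabilization by Immersion and Invariance, the designer picks a target oscillator and accepts the periodic motion that results. We ask the converse question: which periodic motions, \emph{fixed in advance}, can be obtained from a planar target with one equilibrium and one limit cycle, on a manifold that attracts every solution? We answer it for globally feedback linearizable systems of order $n\ge4$ whose controllability indices are at least two. With two or more inputs, every periodic motion whose orbit is an embedded circle can be obtained. With one input, such a motion can be obtained if and only if a sign condition holds at the finitely many points, usually none, where it passes through an assignable equilibrium. The feedback is smooth, static and time-invariant. The only solutions that do not converge to the orbit form the stable manifold, of codimension two, of a single equilibrium. The conclusion fails for knotted orbits of the triple integrator, and for swings of the cart-pendulum that reach the horizontal on both sides of the upright position.
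\end{abstract}

\section{Introduction}
\label{sec1}

The Immersion and Invariance (I\&I) technique of \cite{AO,AKO} builds a controller from three ingredients. These are a target system of low order, a copy of it inside the plant, found by solving the Francis-Byrnes-Isidori (FBI) equation, and a feedback that drives all solutions to this copy. Ortega, Yi, Romero and Astolfi \cite{OYRA} proposed to generate periodic motions by taking an oscillator as the target. All their targets are planar. The one they use for a DC-AC converter has one equilibrium and one limit cycle, so it singles out an orbit.

In these designs the orbit of the plant is a by-product. It is noted in \cite[Remark 2]{OYRA} that one would rather fix the periodic motion first, and this is set aside as too hard. Whether it is possible at all does not seem to have been asked. The question is not a local one. The orbit has to bound an embedded disc made of trajectories of the plant. Moreover, the feedback has to exclude all other recurrent behavior, although it has no clock and acts on only some components of the velocity. Our main result characterizes the motions for which this can be done, for globally feedback linearizable plants of order at least four with no controllability index equal to one. Only one obstruction occurs, and only for single-input plants.

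Transverse linearization stabilizes a given orbit locally \cite{BH,SFG,MMC}. Almost global designs are known for orbits of special form. A planar limit cycle can be lifted through a chain of integrators by backstepping \cite{AGP}, or imposed on a filtered output \cite{KJ}. Energy shaping \cite{YOWZ} and the I\&I path following design of \cite{YOMS} start from a planar Jordan curve, while the mechanical designs of \cite{RY} produce a continuum of orbits. For fully actuated mechanical systems, the graph of a vector field on the configuration space can be made globally attractive \cite{KVA}. Such a graph contains no motion whose path crosses itself, and in \cite{YAO} these paths are handled by adding a state to the controller. Here no state is added, and no projection of the orbit is assumed to be a simple curve.

Section \ref{sec2} states the problem and proves the main result from four lemmas. Section \ref{sec3} contains examples, including two which show that the assumptions on the order and on linearizability cannot be dropped. Section \ref{sec4} lists what remains open. The lemmas are proved in the appendices.\\

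\noindent{\bf Notation.} Mappings are $C^\infty$ unless stated otherwise. The Jacobian of $P$ is $DP$, and $e_1$ is the first basis vector. The stable and unstable manifolds of an equilibrium are $W^s$ and $W^u$. Throughout, $k:=n-1$.

\section{Problem Formulation and Main Result}
\label{sec2}

Consider the plant
\begin{equation}
\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\rea^n,\quad u\in\rea^m,
\end{equation}
under the following assumption.
\begin{itemize}
\item[\bf L] (Linearizability) A diffeomorphism of $\rea^n$ and an everywhere invertible affine change of input transform \eqref{sys} into
\begin{equation}
\label{bru}
y_j^{(n_j)}=u_j,\quad j=1,\dots,m,\qquad 2\le n_1\le\dots\le n_m .
\end{equation}
\end{itemize}
A \emph{simple periodic motion} is a smooth $T$-periodic solution $X$ of \eqref{sys}, with input $u_X$, that embeds $\rea/T\mathbb Z$ in $\rea^n$. Every nonconstant periodic solution of a smooth autonomous closed loop is of this kind. We write $\Gamma$ for the orbit of $X$.

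A \emph{global I\&I design for $X$} consists of mappings
$$
\alpha:\rea^2\to\rea^2,\quad \pi:\rea^2\to\rea^n,\quad \phi:\rea^n\to\rea^{n-2},\quad v:\rea^n\to\rea^m
$$
such that, with $F:=f+gv$, the following hold.
\begin{itemize}
\item[\bf G1] (Target) The system $\dot\xi=\alpha(\xi)$ has a hyperbolic source $\xi_e$ and an exponentially stable limit cycle $\xi_\star(t)$. The cycle attracts every solution other than $\xi_e$.
\item[\bf G2] (Immersion) $\pi$ is a proper embedding, $F\circ\pi=D\pi\,\alpha$, and $\pi(\xi_\star(t))=X(t)$.
\item[\bf G3] (Manifold) $\calm:=\pi(\rea^2)$ equals $\phi^{-1}(0)$, and $D\phi$ has full rank on $\calm$.
\item[\bf G4] (Attractivity) Every solution of $\dot x=F(x)$ converges to $\Gamma$ or to $\pi(\xi_e)$. The orbit $\Gamma$ is exponentially stable. The equilibrium $\pi(\xi_e)$ is hyperbolic, and its stable manifold is a properly embedded copy of $\rea^{n-2}$.
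\end{itemize}
These conditions imply Assumptions {\bf A1}--{\bf A4} of \cite{OYRA}, with a limit cycle target as in their converter example and with $v$ independent of the off-the-manifold coordinate.

A \emph{rest point} of $X$ is a point of $\Gamma$ that is an assignable equilibrium, that is, where $f\in\operatorname{im}g$. In \eqref{bru} this means that $y_j^{(i)}=0$ for all $j$ and $1\le i<n_j$. At a rest point some $u_j$ is nonzero, because $\dot X\neq0$. Rest points are therefore isolated in time, and finite in number. For $m=1$ we need the following condition, written in the variables of \eqref{bru}.
\begin{itemize}
\item[\bf R] (Order of rest points) There are no two rest points $X(t)$, $X(t')$ with $y(t)<y(t')$ and $u_X(t)<0<u_X(t')$.
\end{itemize}

\begin{proposition}
\label{pro1}
Assume {\bf L} and $n\ge4$, and let $X$ be a simple periodic motion of \eqref{sys}.
\begin{itemize}
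\item[(i)] If $m\ge2$, there is a global I\&I design for $X$.
\item[(ii)] If $m=1$, there is a global I\&I design for $X$ if and only if {\bf R} holds.
\end{itemize}
\end{proposition}

The proof reverses the usual order of an I\&I design: the feedback comes first and the manifold last. We build a relaxation oscillator that contains a short arc of $\Gamma$ and sweeps the rest of $\Gamma$ towards that arc. We then insert the rest of $\Gamma$ as a trajectory, without trapping any solution, and make the return map a contraction. Finally, we make the unstable manifold of the equilibrium land smoothly on $\Gamma$.

Call a vector field $F$ \emph{admissible} if $F=f+gv$ for some $v$. Patching admissible fields with cutoff functions gives an admissible field. A \emph{chain field} is a field of the form $(x_2,\dots,x_n,u(x))$. In the four lemmas below we assume {\bf L}, $n\ge 4$ and, if $m=1$, also {\bf R}.

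\begin{lemma}
\label{lem1}
There are global coordinates $x$ and an origin of time with these properties.
\begin{itemize}
\item[(a)] Every chain field is admissible, and $\dot X_i=X_{i+1}$ for $i<n$ and $t$ near $0$.
\item[(b)] $X_1(0)=0<X_2(0)$. The other points of $\Gamma\cap\{x_1=0\}$ are finite in number and have $x_2\notin[0,X_2(0)]$.
\item[(c)] If $m=1$, then $X_1\dot X_n<0$ at every rest point.
\end{itemize}
\end{lemma}

Near $X(0)$ the orbit is a graph over $x_1$, with $x_2=h(x_1)>0$. For small $a>0$, let $J$ be the closed arc of this graph on which $|x_1|\le5a$. Near $J$ we use $\tau:=x_1$ as time, and put $\eta:=x_2-h(x_1)$. Along a chain field,
$$
\frac{d^i\eta}{d\tau^i}=\frac{x_{i+2}}{x_2^{\,i}}+(\text{a function of }x_1,\dots,x_{i+1}),\qquad 0\le i\le k,\quad x_{n+1}:=u .
$$
Let $w\in\rea^k$ be the coefficient vector, in the monomial basis, of the Taylor polynomial of degree $k-1$ of $\eta$ at $\tau$. Then $(\tau,w)$ are coordinates near $J$, the arc $J$ lies in $\{w=0\}$, and chain fields correspond exactly to the equations
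\begin{equation}
\label{lin}
\frac{dw}{d\tau}=b(\tau)\,\nu(\tau,w).
\end{equation}
Here $\nu=d^k\eta/d\tau^k$ is an arbitrary function, and $b(\tau)$ is the coefficient vector of $(\,\cdot-\tau)^{k-1}/(k-1)!$. For small $0<\rho<r$, define a box and a window in its entrance face by
$$
\calb:=\{a\le\tau\le3a,\ |w|\le r\},\qquad K:=\{\tau=a,\ |w|<\rho\}.
$$

\begin{lemma}
\label{lem2}
There are $a,r>0$ such that $\Gamma\cap\calb\subset J$ and, for every $\rho\in(0,r)$, there is a chain field $F_0$ with the properties below. Here $\Omega$ is the open set of points outside $\calb$ whose forward $F_0$-trajectory first meets $\calb$ at a point of $K$.
\begin{itemize}
\item[(a)] $F_0=\dot X$ on $J$, and $F_0$ is the sum of a Hurwitz linear field and a bounded field. Near the origin it is linear and hyperbolic, with two unstable eigenvalues. On the $x_1$-axis its last component has the sign of $-x_1$.
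\item[(b)] A solution that avoids $K$ for $t\ge0$ tends to $0$. A solution that is bounded on $\rea$ and never meets $K$ is identically $0$.
\item[(c)] $\Gamma\setminus\calb\subset\Omega$.
\item[(d)] For some $c>0$, every solution starting in $\calb$ has $x_2\ge c$ until $x_1=4a$, and at that time it is in $\Omega$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem3}
There is an admissible field $F_1$, equal to $F_0$ outside a compact subset of $\Omega$, that has $X$ as a solution. Every solution of $F_1$ starting in $\Omega$ reaches $K$, and stays in $\Omega$ until then.
\end{lemma}

\begin{lemma}
\label{lem4}
Let $\rho$ be small enough, depending only on $a$, $r$ and $n$, and put $\Sigma:=\{\tau=7a/5,\ |w|\le2\rho\}$. There are $\lambda,\kappa\in(0,\frac12)$ such that to each $P:\rea^k\to\rea^k$ with
\begin{equation}
\label{near}
P(0)=0,\qquad \sup_w\|\lambda^{-1}DP(w)-I\|\le\kappa
\end{equation}
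one can assign a field $F_P$ with these properties.
\begin{itemize}
\item[(a)] $F_P$ is a chain field in $\calb$, and equals $F_1$ on $\Gamma$ and outside $\calb$.
\item[(b)] Every solution starting in $K$ meets $\Sigma$, and the first return map of $\Sigma$ is $P$.
\item[(c)] Changing $P$ inside $\{|w|<2\rho\}$ changes $F_P$ only on forward trajectories of points of $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{pro1}]
\emph{Step 1: necessity of {\bf R}.} Let $m=1$ and let $y^{(n)}=v(x)$ satisfy {\bf G2} and {\bf G4}. The equilibria correspond to the zeros of $\mu(s):=v(s,0,\dots,0)$, so $\mu$ has exactly one zero $s_0$. The constant term of the characteristic polynomial there is $-\mu'(s_0)$. It is positive, since the equilibrium is hyperbolic with exactly two unstable eigenvalues. Hence $\mu>0$ to the left of $s_0$ and $\mu<0$ to the right. At a rest point $u_X=\mu(y)$, and {\bf R} follows.

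\emph{Step 2: the phase portrait.} We turn to existence. Let $P$ satisfy \eqref{near} and consider $F_P$. It agrees with $F_0$ near $0$ and outside a compact set, so it is complete. As $P$ is a contraction, $\Gamma$ is exponentially stable and attracts every solution that meets $K$.

A solution that avoids $K$ avoids $\Omega$, by Lemma \ref{lem3}. It also avoids $\calb$. Otherwise, from some time on it would always be in $\calb$ or on an $F_0$-trajectory issued from $\calb$. By Lemma \ref{lem2}(d) it would then have $\dot x_1\ge c$ until it entered $\Omega$. Thus a solution that avoids $K$ is a solution of $F_0$, and Lemma \ref{lem2}(b) holds for $F_P$. In particular, every solution tends to $\Gamma$ or to $0$.

Consider a solution that is bounded on $\rea$. If its backward limit set meets the basin of $\Gamma$, that set contains $\Gamma$, and by stability the solution lies in $\Gamma$. Otherwise the limit set avoids $K$, so it is $\{0\}$. The solutions bounded on $\rea$ therefore fill exactly $W^u\cup\Gamma$, and those in $W^u\setminus\{0\}$ tend to $\Gamma$.

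Let $S$ be a large level set of a quadratic Lyapunov function of the Hurwitz part of $F_0$. Every solution outside $W^u\cup\Gamma$ crosses $S$ once, transversally, and tends to infinity in backward time. This applies to $W^s\setminus\{0\}$, so $W^s$ is properly embedded. We have proved {\bf G4} for every $F_P$.

\emph{Step 3: the position of $W^u$.} Take $P(w)=\lambda w$. The trajectories in the basin of $\Gamma$, other than $\Gamma$, form the manifold
$$
\calo:=(\rea^k\setminus\{0\})/(w\sim\lambda w)\cong S^1\times S^{n-2}.
$$
Those in $W^u$ form an embedded circle $\calc\subset\calo$. We claim that $\calc$ is isotopic to the image $\calc_0$ of the ray $\{se_1:s>0\}$.

The basin is $\rea^n\setminus W^s$. Its first homology group is infinite cyclic, and is generated by a meridian of $W^s$, for instance a small circle around $0$ in $W^u$. The inclusion of $\Gamma$ in its basin is a homotopy equivalence \cite{WIL}. Hence $\calc$ winds once around the factor $S^1$ and, suitably oriented, is homotopic to $\calc_0$. If $n\ge5$ then $\dim\calo\ge4$, and homotopic embedded circles are isotopic by general position.

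Let $n=4$. The flow gives a diffeomorphism from $S\setminus W^s$ onto $\calo\setminus\calc$. Since the field is linear near $0$, this map takes a punctured tubular neighborhood of the knot $S\cap W^s$ to a punctured tubular neighborhood of $\calc$. Thus $\calo\cong S^1\times S^2$ is obtained from $S\cong S^3$ by Dehn surgery on a knot, and $\calc$ is the core of the new solid torus. Gabai's Property R theorem \cite{GAB} states that the only such surgery is the zero surgery on the unknot. So some diffeomorphism of $\calo$ takes $\calc_0$ to $\calc$. Every diffeomorphism of $S^1\times S^2$ is isotopic to a product of reflections of the factors and of the twist that turns $S^2$ once about an axis \cite{GLU,HAT}. These generators can be chosen to preserve $\calc_0$, which proves the claim.

\emph{Step 4: smooth landing.} Extend the isotopy to $\calo$ and lift it. This gives diffeomorphisms $H_t$ of $\rea^k\setminus\{0\}$, $0\le t\le1$, with $H_0=\mathrm{id}$ and $H_t(\lambda w)=\lambda H_t(w)$. The map $H_1$ takes the preimage $\tilde\calc$ of $\calc$ onto the ray. By the scaling identity, $DH_t$, its inverse, $|\partial_tH_t|/|w|$ and $(|H_t|/|w|)^{\pm1}$ are bounded, and $DH_t$ is uniformly Lipschitz in $t$.

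For large $N$, choose $\beta:(0,\infty)\to[0,1]$ with $\beta=1$ near $0$, $\beta(s)=0$ for $s\ge\lambda^2\rho$, and $|s\beta'(s)|\le1/N$. Put $\Psi(w):=H_{\beta(|w|)}(w)$. Uniformly in $w$,
$$
D\Psi(w)=(DH_t)(w)\big|_{t=\beta(|w|)}+O(1/N),\qquad D\Psi(\lambda w)=D\Psi(w)+O(1/N).
$$
So $\Psi$ is a proper local diffeomorphism of the simply connected space $\rea^k\setminus\{0\}$, and hence a diffeomorphism. Define $P(w):=\Psi(\lambda\Psi^{-1}(w))$ and $P(0):=0$. This map equals $\lambda w$ near $0$ and for $|w|\ge\lambda\rho$. It satisfies \eqref{near} for large $N$, because
$$
DP(\Psi(w))=\lambda\, D\Psi(\lambda w)\,D\Psi(w)^{-1}.
$$

Take $F:=F_P$. By Lemma \ref{lem4}(c), the trajectories in $W^u$ are unchanged until they first meet $\Sigma$. They do so at the points of $\tilde\calc$ with $2\lambda\rho<|w|\le2\rho$, which are fixed by $\Psi$. Iterating $P$ gives
$$
W^u\cap\Sigma=\Psi(\tilde\calc\cap\Sigma).
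$$
Near $w=0$ we have $\Psi=H_1$. Hence there is a ball $|w|\le\delta$ in which $P(w)=\lambda w$ and $W^u\cap\Sigma$ is exactly the segment $\{se_1:0<s\le\delta\}$.

\emph{Step 5: the manifold.} Let $\calm$ be the union of $W^u$, $\Gamma$ and the complete trajectories through $\{-se_1:0<s\le\delta\}\subset\Sigma$. Near $\Gamma$ it is the smooth annulus swept out by the segment $\{se_1:|s|<\delta\}$. The added trajectories form a cylinder disjoint from $W^u\cup\Gamma$, whose backward end goes to infinity by Step 2. So $\calm$ is a properly embedded invariant plane.

Let $\pi$ be a diffeomorphism of $\rea^2$ onto $\calm$, and let $\alpha$ be the pullback of $F$. Then {\bf G1} and {\bf G2} hold. A closed tubular neighborhood of $\calm$ is the product of $\calm$ and the unit ball of $\rea^{n-2}$, and there we let $\phi$ be the projection on the ball. The boundary values extend to a map from the exterior into $S^{n-3}$, because the obstructions lie in the cohomology of the pair $(\rea^n,\calm)$, which vanishes. Smoothing this extension away from $\calm$ gives {\bf G3}.
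\end{proof}

\begin{remark}
Condition {\bf G4} leaves no room for improvement. A closed loop with ultimately bounded solutions has an equilibrium. Moreover, the basin of a limit cycle is not simply connected, so its complement cannot be empty or a closed submanifold of codimension three or more.
\end{remark}

\begin{remark}
Several tools are borrowed. The field $F_0$ is a relaxation oscillator of van der Pol type, raised to order $n$ by a Hurwitz filter as in \cite{KJ}. Lemma \ref{lem3} rests on a time function, in the spirit of \cite{HAW}. The Gramian construction in Lemma \ref{lem4} goes back to \cite{BRO,AG}. Reading the position of an unstable manifold as a knot in $S^1\times S^2$ comes from the theory of Morse-Smale systems \cite{PIX,BG}.
\end{remark}

\section{Examples}
\label{sec3}

\subsection{LTI mechanical system and DC-AC converter}

Both linear examples of \cite{OYRA} satisfy {\bf L} with $m=2$ and $n_1=n_2=2$. The output $y$ is the position in the first and the vector of capacitor voltages in the second. The designs of \cite{OYRA} produce circles. By Proposition \ref{pro1}(i), if input bounds are disregarded, any periodic waveform for which $(y,\dot y)$ is an embedding has a global design. An example is the self-intersecting Lissajous figure $y=(\sin2t,\sin3t)$. The same conclusion holds for every fully actuated mechanical system with configuration space $\rea^m$, $m\ge2$.

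\subsection{Chain of integrators}

For $y^{(4)}=u$, the motion $y=\cos2t+\cos3t$ is simple and has no rest point, so it has a global design. In contrast,
$$
y=11\cos t-4\cos3t+\cos5t
$$
has rest points at $t=0$ and $t=\pi$, with $(y,u)=(8,312)$ and $(-8,-312)$. A small perturbation away from these two instants makes it simple, if it is not so already. The resulting motion violates {\bf R} and has no global design.

For $y^{(3)}=u$ the proposition is false. By {\bf G2}, the orbit must bound an embedded disc in $\rea^3$, so it must be unknotted. Vassiliev \cite{VAS} proved that every knot type is realized by a curve $(y,\dot y,\ddot y)$ with $y$ periodic. A small perturbation removes any rest points and keeps the knot type. Hence a nonempty open set of simple periodic motions satisfies {\bf R} and has no global design.

\subsection{Cart-pendulum system}

The cart-pendulum of \cite{OYRA} has order four and does not satisfy {\bf L}. With $\theta$ the angle from the upright position and $q$ the cart position, it reads
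\begin{equation}
\label{cart}
\ddot\theta=a_1\sin\theta-a_2\cos\theta\,u,\qquad \ddot q=u,\qquad a_1,a_2>0.
\end{equation}
It has simple periodic motions that swing over the top and pass the horizontal on both sides. To obtain one, choose $\theta$ with $\theta(t+T/2)=-\theta(t)$, amplitude in $(\pi/2,\pi)$ and $(\theta,\dot\theta)$ embedded, such that $\ddot\theta=a_1\sin\theta$ near the horizontal crossings. The corresponding $u$ is smooth and has zero mean, so $q$ can be taken periodic. The designs of \cite{OYRA} stay above the horizontal. The next result shows that no target satisfying {\bf G1} produces these larger swings, even if attractivity is not required.

\begin{proposition}
\label{pro2}
Let $\alpha$ satisfy {\bf G1}, and consider any smooth mapping of $\rea^2$ that takes solutions of $\dot\xi=\alpha(\xi)$ to solutions of \eqref{cart}. Let $\theta:\rea^2\to\rea$ be a lift of its angle component. Then $\theta$ does not take both values $\pm\pi/2$ on the limit cycle.
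\end{proposition}

\begin{proof}
We use the fact, also exploited in \cite{POL}, that $\ddot\theta=\pm a_1$ at $\theta=\pm\pi/2$, whatever the input. A solution that touches one of these levels therefore goes strictly beyond it at arbitrarily close times. Also $|\theta(\xi_e)|\ne\pi/2$, so $\xi_e$ has a connected, backward invariant open neighborhood $V$ on which $|\theta|\ne\pi/2$.

Every solution inside the cycle tends to $\xi_e$ in backward time. For $\xi(0)$ inside the cycle with $\theta(\xi(0))>\pi/2$, let $N(\xi(0))$ be the largest $j$ for which there are times
$$
0=t_0>t_1>\dots>t_j,\qquad (-1)^i\theta(\xi(t_i))\ge\pi/2 .
$$
All solutions starting near $\xi(0)$ lie in $V$ for $t\le-L$, with a common $L$. At most one $t_i$ is in that range, and it can be replaced by $-L$. By compactness, $N$ is finite and upper semicontinuous. It is also lower semicontinuous, because the inequalities can be made strict. Hence $N$ is locally constant.

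Suppose that $\theta$ takes both values on the cycle. It then goes strictly beyond both. Take a point of the cycle with $\theta>\pi/2$, and a connected inner half-neighborhood of it on which $\theta>\pi/2$. The function $N$ is constant there. But a solution starting in it, close to the point, visits $\{\theta<-\pi/2\}$ and returns with $N$ larger by at least two. This is a contradiction.
\end{proof}

\section{Concluding remarks}
\label{sec4}

Under {\bf L} and for $n\ge4$, a planar target with one equilibrium and one limit cycle suffices to assign any simple periodic motion globally, subject only to {\bf R} when there is one input. This is an existence result. The feedback uses high gains, and the target is produced by the construction instead of being chosen freely. We have not treated input constraints or controllability indices equal to one. Nor have we determined which unknotted motions of the triple integrator admit a global design.

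\appendix

\section{Proof of Lemma \ref{lem1}}

Work in the coordinates \eqref{bru}. Some $y_j$ is nonconstant along $X$. If $y_1$ is constant, replace it by $y_1+y_j$, which preserves the form \eqref{bru} since $n_j\ge n_1$. Let $Y$ collect the variables $y_j^{(i)}$ with $0\le i\le n_j-n_1$. The state is determined by $Y$ and its first $n_1-1$ derivatives.

Choose an open interval of regular values of $y_1(t)$ within its range. If $m=1$, choose it above all rest points with $u_X>0$ and below all those with $u_X<0$. This is possible by {\bf R}, since the former lie strictly below $\max y$ and the latter strictly above $\min y$.

For a level $\ell$ in this interval, let $t_1(\ell),t_2(\ell),\dots$ be the finitely many upward crossing times in one period. They satisfy $dt_i/d\ell=1/\dot y_1(t_i)$. Suppose that $(Y,\dot y_1)$ took the same value at $t_i(\ell)$ and $t_j(\ell)$, $i\ne j$, for all $\ell$ in a subinterval. Then $t_i-t_j$ would be constant there, and differentiation would give $X(t_i)=X(t_j)$, which is false. Such coincidences therefore occur on a closed nowhere dense set of levels. Choose a level outside it, and translate that level to $0$.

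Let $t=0$ be an upward crossing of least speed $\dot y_1$. Any other crossing of the same speed has a different value of $Y$. In particular there is none if $m=1$, since then $Y=y_1$. If $m\ge2$, replace $y_1$ by $y_1(1-\epsilon\psi(Y))$, where $\psi$ has compact support, equals $1$ at $Y(0)$ and vanishes at the tied crossings. For small $\epsilon>0$ this is a diffeomorphism in $y_1$ for fixed values of the other entries of $Y$. Differentiating it $n_1$ times gives a triangular change of coordinates and input that preserves \eqref{bru}. The crossing times are unchanged, and $t=0$ is now strictly the slowest upward crossing.

Since $y_1$ is monotone near $t=0$, there are functions $r_j:\rea\to\rea$ such that $X$ satisfies
$$
u_j=y_{j+1}+r_j(y_1),\qquad j<m,
$$
for $t$ near $0$. Imposing these feedbacks joins the chains into a single one, with input $u_m$. Let $x_1,\dots,x_n$ be $y_1$ and its successive derivatives along the joined system. Each $x_i$ is the $i$th old coordinate plus a function of the preceding ones, so these are global coordinates. They satisfy (a). As $n_1\ge2$, we have $x_2=\dot y_1$ along all of $X$, and (b) and (c) follow from the choices above. \qed

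\section{Proof of Lemma \ref{lem2}}

\emph{Step 1: a family of double wells.} Let $\Lambda$ be the finite set of values of $x_2$ at the other points in Lemma \ref{lem1}(b). Draw a smooth S-shaped curve in the $(s,p)$-plane, consisting of the graphs of
$$
p_+>0\ \text{ on } s\le1,\qquad p_0\ \text{ on } |s|\le1,\qquad p_-<0\ \text{ on } s\ge-1 .
$$
We require $p_-<p_0<p_+$, except at the two folds $p_0(\pm1)=p_\pm(\pm1)$, and $s\,p_0(s)>0$ for $s\ne0$. Near $s=0$ we take $p_0(s)=s$ and $p_+(s)=h(s)$. Far away the curve is the line $p=-s$.

Let $\Phi(s,p)$ vanish exactly on this curve, with $\partial_p\Phi\ne0$ on the curve away from the folds. Take $\Phi=s-p$ near the origin and $\Phi=s+p$ outside a compact set. Multiplying $\Phi$ by a positive function, we also arrange that $U(p):=\int_0^p\Phi(0,\cdot)$ has the sign of $p$ at each $p\in\Lambda$. This is possible because $\Lambda\cap[0,p_+(0)]=\emptyset$. Consider
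\begin{equation}
\label{well}
p'=q,\qquad q'=-d(p,q)\,q-\Phi(s,p).
\end{equation}

We choose the damping $d>0$, constant near the origin and equal to $1$ outside a compact set, so that for $s=0$ all solutions released from rest in $\Lambda$ converge to $p_-(0)$. For the negative points of $\Lambda$ any $d$ works, since their energy $q^2/2+U(p)$ is below $U(0)=0$. For the positive points, first take $d=0$ except for a large bump supported in $(p_-(0),0)$. These solutions cross $p=0$ with positive energy. To traverse the bump with nonnegative energy they would have to dissipate at least $\int d\,\sqrt{-2U}\,dp$, which is more than they have. So their energy becomes negative while $p<0$. This happens in finite time, and persists when a small positive constant is added to $d$ and $d$ is changed to $1$ far away.

For $\zeta\in\rea^k$ with $\zeta_i'=\zeta_{i+1}$, $i<k$, put $p:=(1+\partial)^{k-2}\zeta_1$ and $q:=p'$, where $\partial$ is the derivative denoted by the prime. Both are linear functions of $\zeta$. Then \eqref{well} determines $\zeta_k'$ and defines the \emph{frozen system} $\zeta'=G(s,\zeta)$. It is the cascade of \eqref{well} and a stable filter whose kernel is nonnegative with unit integral. Away from the folds, the points $p_\pm(s)e_1$ are hyperbolic sinks.

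A nonconstant solution of \eqref{well} that is bounded on $\rea$ issues from $(p_0(s),0)$. Its energy is lower than that of this point, so it stays on one side of $p=p_0(s)$ and converges to the sink on that side. Along a frozen solution bounded on $\rea$, $\zeta_1$ is an average of past values of $p$. This proves the following.
\begin{itemize}
\item[$(*)$] For $s<1$, a frozen solution bounded on $\rea$ that does not converge to $p_+(s)e_1$ exists only if $s\ge-1$, and it satisfies $\zeta_1\le p_0(s)$. The symmetric statement holds for $p_-$. For $|s|<1$, such a solution that converges to neither sink is the equilibrium $p_0(s)e_1$.
\end{itemize}

\emph{Step 2: the field.} For small $\varepsilon>0$ put $s:=x_1$ and $\zeta:=(x_2,\varepsilon x_3,\dots,\varepsilon^{k-1}x_n)$, and let the prime refer to the fast time $t/\varepsilon$. Near $X(0)$ the orbit is a graph $\zeta=Z(s)=h(s)e_1+O(\varepsilon)$. Define $F_0$ by
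\begin{equation}
\label{sf}
s'=\varepsilon\zeta_1,\qquad
\zeta'=G(s,\zeta)+\chi(s,\zeta)\Big[\varepsilon h(s)\frac{dZ}{ds}-G(s,Z(s))\Big].
\end{equation}
The cutoff $\chi$ does not depend on $\varepsilon$. It has compact support in $\{|s|<6a,\ \zeta_1>0\}$ and equals $1$ near $\{(s,h(s)e_1):|s|\le5a\}$. For small $a$ the bracket is $O(\varepsilon)$, and by Lemma \ref{lem1}(a) only its last component can be nonzero. So $F_0$ is a chain field, equal to $\dot X$ on $J$.

The system \eqref{sf} is linear on a neighborhood $V_0$ of $(s,\zeta)=0$ that does not depend on $\varepsilon$. On the whole space it is a bounded perturbation of another linear system. The characteristic polynomials of these two linear systems are, respectively,
$$
\mu(\mu^2+d(0,0)\mu-1)(1+\mu)^{k-2}+\varepsilon,\qquad \mu(\mu^2+\mu+1)(1+\mu)^{k-2}+\varepsilon .
$$
For small $\varepsilon$ the first has two positive roots, one of them close to $\varepsilon$, and its other roots are stable. The second is Hurwitz. At $\zeta=0$ we have $\zeta_k'=-\Phi(s,0)$, which has the sign of $-s$. This proves (a).

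With $\bar\zeta:=\zeta+se_1$, the system reads
$$
s'=\varepsilon(\bar\zeta_1-s),\qquad \bar\zeta'=A\bar\zeta+\varepsilon(\bar\zeta_1-s)e_1+O(1),
$$
with $A$ Hurwitz. Let $\|\cdot\|\ge|\cdot|$ be a Lyapunov norm for $A$. Then $\max\{|s|/2,\|\bar\zeta\|\}$ strictly decreases whenever it exceeds a constant that is independent of small $\varepsilon$. Fix a large sublevel set $\calr$ that contains, for all $\varepsilon\le1$, the image of the unit neighborhood of $\Gamma$. It is compact, forward invariant and absorbing, and it contains all solutions bounded on $\rea$. From now on we work in $\calr$.

\emph{Step 3: the attracting branches.} Let
$$
U_\pm:=\{(s,\zeta)\in\calr:\ \pm s\le\tfrac12,\ |\zeta-p_\pm(s)e_1|\le\delta\}.
$$
Fix $\delta$ so small that frozen solutions starting in $U_\pm$ converge to $p_\pm(s)e_1$ and satisfy $\pm\zeta_1\ge2c$, for some $c>0$. Fix $a<1/12$ so small that, for each $x$ in the compact set
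$$
\Gamma':=\{x\in\Gamma\setminus J:\ |x_1|\le4a\},
$$
the point $x_2e_1$ lies in the frozen basin of $p_-(x_1)e_1$. This is possible by the choice of $d$. Fix $r$ so small that $\calb$ is within unit distance of $\Gamma$, meets $\Gamma$ only in $J$, and has $|x_2-h(x_1)|\le\delta/2$. Then $\calb\subset U_+$ for small $\varepsilon$. Now let $\rho$ be given. The remaining assertions hold for all sufficiently small $\varepsilon$.

By Tikhonov's theorem \cite[Chapter 11]{KHA}, a solution starting in $U_\pm$ follows the frozen solution, and then the branch $\zeta=p_\pm(s)e_1$, until $s=\pm\frac12$. The error is $o(1)$ as $\varepsilon\to0$, uniformly in the initial point. In particular, $\pm x_2\ge c$ during this time.

Consider a solution that is in $U_+$ at a time when $s\le0$. While $a/2\le s\le a$, the error $\tilde\zeta:=\zeta-Z(s)$ is $o(1)$ and satisfies
$$
\tilde\zeta'=G(s,Z+\tilde\zeta)-G(s,Z)-\varepsilon\tilde\zeta_1\frac{dZ}{ds}
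=\big[\partial_\zeta G(s,h(s)e_1)+o(1)\big]\tilde\zeta .
$$
The matrix $\partial_\zeta G(s,h(s)e_1)$ is Hurwitz and varies at rate $O(\varepsilon)$. A quadratic Lyapunov function depending on $s$ gives $\tilde\zeta=O(e^{-c_1/\varepsilon})$ at $s=a$, with $c_1>0$. Returning to the coordinates $x$ costs only a power of $1/\varepsilon$. Hence \emph{this solution first reaches $s=a$ at a point of $K$}.

\emph{Step 4: capture.} Fix $\ell\in(0,a)$ such that the points $(s,p_0(s)e_1)$, $|s|\le\ell$, are interior to $V_0$. We claim that a solution with $s(0)\le-\ell$ enters $U_+$ before $s$ reaches $s(0)+\ell/2$. Symmetrically, a solution with $s(0)\ge\ell$ enters $U_-$ before $s$ reaches $s(0)-\ell/2$.

Choose $c_2>0$ with $p_0\le-2c_2$ on $[-1,-\ell/2]$. There is $L$, independent of small $\varepsilon$, with this property: if $s\le-\ell/2$ at some instant, and the solution avoids $U_+$ for $L$ units of fast time before and after it, then $\zeta_1\le-c_2$ at that instant. Otherwise, letting $L\to\infty$ and $\varepsilon\to0$ along counterexamples would give a frozen solution that contradicts $(*)$.

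Now consider a fast-time interval starting at $0$ on which the solution avoids $U_+$ and $s\le s(0)+\ell/2$. We have $s'\le-\varepsilon c_2$ except during its first and last $L$ units, and during those $s$ changes by $O(\varepsilon L)$. So $s$ cannot reach $s(0)+\ell/2$ on this interval. The interval cannot be infinite either, since $\calr$ is bounded. This proves the claim.

\emph{Step 5: conclusion.} By Steps 3 and 4, a solution with $s(0)\le-\ell$ reaches $K$, and has $s<a$ until then. A solution starting in $U_-$ moves to $s=-\frac12$ with $x_2<0$, so $U_-\subset\Omega$. Every solution with $s(0)\ge\ell$ therefore reaches $K$. If $s(0)\ge4a$, it has $s>3a$ until it enters $U_-$, so it starts in $\Omega$. Since $\calb\subset U_+$, this proves (d).

It also shows that the points of $\Gamma$ with $|x_1|\ge4a$ are in $\Omega$. So are the points of $J\setminus\calb$, because $J$ is a trajectory. Solutions starting in $\Gamma'$ stay close to frozen solutions in the basin of $p_-e_1$. They reach $U_-$ in bounded fast time without meeting $U_+\supset\calb$. This proves (c).

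Finally, a solution in $\calr$ that avoids $K$ has $|s|<\ell$ and avoids $U_\pm$. The limit argument of Step 4, with the last part of $(*)$, shows that it remains in $V_0$ after a bounded fast time. If it is bounded on $\rea$ and never meets $K$, it is in $V_0$ at all times. The field is linear and hyperbolic on $V_0$, and (b) follows. \qed

\section{Proof of Lemma \ref{lem3}}

We use the following observation twice. Let $F$ equal $F_0$ outside a compact subset of $\Omega$. Suppose that a function $\vartheta:\Omega\to\rea$ is bounded above and that $d\vartheta(F)$ has a positive lower bound. Then every solution of $F$ starting in $\Omega$ reaches $K$. Indeed, it must leave $\Omega$, and like the solutions of $F_0$ it can do so only through $K$.

For such an $F$, let $\omega(x)\in K$ be the arrival point and $-\sigma(x)$ the arrival time. These maps are smooth on $\Omega$, with $\ker d\omega=\rea F$ and $d\sigma(F)=1$. Two points have the same image under $\omega$ only if they lie on one trajectory in $\Omega$. Let $I$ be a compact time interval on which $X$ runs once through the closure of $\Gamma\setminus J$. By Lemma \ref{lem2}(c), $X(I)\subset\Omega$, and we put $\gamma:=\omega\circ X:I\to\rea^k$.

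\emph{Step 1: general position.} Fix a compact neighborhood $\mathcal Q\subset\Omega$ of $X(I)$. Consider the fields $F=F_0+g\,\delta u$, with $\delta u$ small, supported in $\mathcal Q$ and zero on $J$. The observation applies to them, with $\vartheta$ the function $\sigma$ of $F_0$. We choose $\delta u$ so that
\begin{itemize}
\item[(I)] $F(X(t))$ is never a nonpositive multiple of $\dot X(t)$;
\item[(II)] $\gamma$ is injective.
\end{itemize}

If $F=-\mu\dot X$ with $\mu\ge0$, then $(1+\mu)\dot X=\dot X-F\in\operatorname{im}g$, so $X(t)$ is a rest point. Rest points are finite in number and lie off $J$. For $m=1$, Lemmas \ref{lem1}(c) and \ref{lem2}(a) show that (I) holds for $\delta u=0$. For $m\ge2$, a small $\delta u$ moves $F$ off the forbidden ray in $\operatorname{im}g$ at each rest point. Thus (I) holds on a nonempty $C^\infty$-open set of perturbations.

By Baire's theorem it remains to show, for each compact set $E$ of pairs $t\ne t'$ in $I$, that the open condition ``$\gamma(t)\ne\gamma(t')$ on $E$'' is dense. Suppose that $\gamma(t)=\gamma(t')$. Then $X(t)$ and $X(t')$ are the distinct ends of a trajectory segment in $\Omega$. This segment has a short piece in the interior of $\mathcal Q$ and off $J$. That is clear if one end is off $J$. Otherwise the segment starts at the end $x_1=5a$ of $J$, and leaves $J$ at once.

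A perturbation supported near this piece does not affect $\omega$ at the downstream end. Along the piece it realizes any compactly supported variation of the input. By {\bf L}, the variational equation is controllable on every time interval. Hence the derivative of $\gamma(t)-\gamma(t')$ with respect to $\delta u$ is onto $\rea^k$. By compactness, one finite-dimensional space of perturbations achieves this at all coincidences in $E$. The pair $(t,t')$ has two parameters and $k\ge3$. By Sard's theorem, almost every small perturbation in that space leaves no coincidence in $E$. This gives (II).

\emph{Step 2: a time function.} Let $I_0\subset I$ be the compact set on which $\frac{d}{dt}\sigma(X(t))\le0$. If $\dot\gamma(t)=0$ then $\dot X=\mu F$, with $\mu>0$ by (I), so $t\notin I_0$.

Given $t_*\in I_0$, the curve $\gamma$ is therefore an immersion near $t_*$. Take a smooth nondecreasing function on $I$ whose derivative is positive at $t_*$ and is supported in a small interval on which $\gamma$ is an immersion. By (II), $\gamma$ is a homeomorphism onto its image, so we may view this as a function on $\gamma(I)$. Near each point of $\gamma(I)$, either the function is constant or $\gamma(I)$ is an embedded arc. It thus extends smoothly near each point, and to $\rea^k$ by a partition of unity. Adding finitely many such functions with large coefficients, we obtain a compactly supported $\psi$ for which
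$$
\vartheta:=\sigma+\psi\circ\omega
$$
has positive derivative along $X(I)$. This function is bounded above, and $d\vartheta(F)=1$.

Since $X$ is simple, there is an admissible field $F_X$ with $F_X(X(t))=\dot X(t)$ for all $t$. Put $F_1:=(1-\chi)F+\chi F_X$, where $0\le\chi\le1$, $\chi=1$ on $X(I)$, and $\chi$ has compact support in the part of $\Omega$ where $d\vartheta(F_X)>0$. Then $X$ is a solution of $F_1$, because $F=F_X$ on $J$. The observation applies to $F_1$ and $\vartheta$. \qed

\section{Proof of Lemma \ref{lem4}}

Put $\tau_i:=a+2ia/5$ for $i=1,\dots,4$, so that $\Sigma\subset\{\tau=\tau_1\}$. We define a feedback $\nu_*$ for \eqref{lin} in three pieces. Each piece vanishes at $w=0$ and near the ends of its interval, and $\nu_*=0$ elsewhere.

\emph{On $[\tau_1,\tau_2]$.} Fix a function $\beta(\tau)\in[0,1]$ equal to $1$ near $\tau_1$ and to $0$ near $\tau_2$. For $\lambda\in(0,1]$, let $\nu_*$ be the linear feedback defined by
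$$
\frac{d^k}{d\tau^k}\Big(\frac{\eta}{\lambda+(1-\lambda)\beta}\Big)=0 .
$$
Its solutions are polynomials of degree less than $k$ multiplied by $\lambda+(1-\lambda)\beta$. The transition map is therefore $w\mapsto\lambda w$. Moreover $|w(\tau)|\le C|w(\tau_1)|$, where $C\ge1$ depends only on $a$ and $n$, and not on $\lambda$. We require $\rho\le r/(8C)$.

\emph{On $[\tau_2,\tau_3]$.} We use \cite[Theorem 3]{AG}: for a controllable linear time-invariant system and any time interval, every matrix with positive determinant is the transition matrix under some integrable time-varying linear feedback gain. Equation \eqref{lin} is a chain of integrators written in a moving frame, so the theorem applies to it. Approximating the gain in $L^1$, we obtain a smooth compactly supported gain whose transition matrix $M'$ is as close as we wish to a given $M$ with $\det M>0$.

\emph{On $[\tau_3,\tau_4]$.} Take a nonzero bump function $\psi\ge0$ supported inside this interval, and put $\mathcal G(\tau):=\int_{\tau_3}^\tau\psi\, bb^\top$. The values of $b$ on any interval span $\rea^k$, so $\mathcal G(\tau_4)$ is invertible. Given $\Delta:\rea^k\to\rea^k$ with $\Delta(0)=0$, the curves
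$$
w(\tau)=w_0+\mathcal G(\tau)\mathcal G(\tau_4)^{-1}\Delta(w_0)
$$
solve \eqref{lin} with input $\psi\, b^\top\mathcal G(\tau_4)^{-1}\Delta(w_0)$. There is $\kappa_0>0$ such that, if $\sup\|D\Delta\|\le\kappa_0$, each map $w_0\mapsto w(\tau)$ is a diffeomorphism of $\rea^k$ and $|w(\tau)|\le2|w_0|$. The input is then a smooth feedback $\nu_*(\tau,w)$, whose transition map is $\mathrm{id}+\Delta$.

In $\calb$ the field $F_1=F_0$ corresponds to some feedback $\nu_1$. Define $F_P$ there by $\nu:=(1-\chi)\nu_1+\chi\nu_*$. The cutoff $\chi$ takes values in $[0,1]$, is supported in the interior of $\calb$, and equals $1$ on $\{a+\epsilon\le\tau\le3a-\epsilon,\ |w|\le r/2\}$. Fix $\epsilon<2a/5$ so small that all solutions starting in $K$ reach $\Sigma$.

Following $\Gamma$ from $\tau=\tau_4$ around to $\Sigma$ defines a local diffeomorphism $Q$ with $Q(0)=0$. It does not depend on $\nu_*$. We have $\det DQ(0)>0$, because the flow preserves orientation and $\dot\tau>0$ on both sections. Put $M:=DQ(0)^{-1}$. By cutting off the nonlinear part of $Q^{-1}$, choose $R:\rea^k\to\rea^k$ equal to $Q^{-1}$ near $0$, with $DR$ uniformly as close to $M$ as we wish. Define $\Delta$ by
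\begin{equation}
\label{delta}
\mathrm{id}+\Delta:=R\circ P\circ(\lambda M')^{-1}.
\end{equation}
The Jacobian of the right-hand side is $DR\,(\lambda^{-1}DP)\,(M')^{-1}$. We can therefore fix $M'$, $R$ and $\kappa$, independently of $\lambda$, so that \eqref{near} implies $\sup\|D\Delta\|\le\kappa_0$.

Finally, take $\lambda$ small. A solution starting in $\Sigma$ has $|w|\le r/4$ on $[\tau_1,\tau_2]$ and $|w|=O(\lambda)$ on $[\tau_2,\tau_4]$, uniformly in $P$. So it stays where $\chi=1$, and arrives at $\tau_4$ in the domain of $Q$. It first returns to $\Sigma$ at $Q(R(P(w)))=P(w)$. This proves (a) and (b).

By \eqref{delta}, changing $P$ inside $\{|w|<2\rho\}$ changes $\Delta$ only at points $w_0$ that are reached from $\Sigma$. The curves issued from all other $w_0$, and the inputs along them, stay the same. This proves (c). \qed

\end{document}
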